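# Almost everywhere convergence and divergence of Sobolev kernel interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev kernel interpolants on nested quasi-uniform nodes in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$ converge in $L^2(\Omega)$ for every continuous target function. We ask whether they converge almost everywhere. They do if the modulus of continuity $\omega$ of the target satisfies $\int_0^1\omega(t)^2\log^2(1/t)\,dt/t<\infty$. This condition is exact for the class of Sobolev kernels: on the unit cube, in every dimension and for every order $\tau>N/2$, we construct a kernel and a node sequence for which it is also necessary. Divergence occurs for standard kernels as well. For each Wendland kernel in odd dimension $N\ge3$, with a fixed support radius smaller than half the diameter of $\Omega$, and for *every* nested quasi-uniform sequence, there is a continuous function whose interpolants are unbounded almost everywhere. In the same setting we find the exact condition on $\omega$ when the fill distances decay at least geometrically. We also show there that the largest Hausdorff dimension of the divergence set of a $\beta$-Hölder function, $0<\beta<1$, is $N-2\beta$.

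***Key words —*** kernel interpolation, convergence beyond the native space, almost everywhere convergence, Wendland kernels, maximal inequality

***MSC —*** 41A05, 41A30, 41A63, 46E22

## 1 Introduction

Kernel interpolation is best understood when the target function lies in the native space of the kernel, where the interpolants are orthogonal projections. The interpolants are defined for any continuous function, however, and in practice they are evaluated at individual points. It is therefore natural to ask at which points they converge.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and $k$ a Sobolev kernel of order $\tau>N/2$. Let $\Pi^n$ denote interpolation on the $n$-th member of a nested quasi-uniform sequence of node sets, with fill distance $h_n$. For targets outside the native space, the following is known.

**(i)** The interpolants converge uniformly if the target has smoothness above $N/2$; see Narcowich, Ward and Wendland [12] and the overview in [5]. This matches the general bound $O(h_n^{-N/2})$ for the Lebesgue constants due to De Marchi and Schaback [3].

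**(ii)** Ehring, Vogel and Haasdonk [5, Thm. 4.3] prove that $\Pi^nf\to f$ in $L^2(\Omega)$ for every $f\in C(\overline\Omega)$ if $\lfloor\tau\rfloor>N/2$.

**(iii)** The Lebesgue constants are bounded under additional locality assumptions. This holds for certain kernels on compact manifolds [9], and on intervals for kernels with a local norm decomposition [5, Thm. 5.5]. It also holds for compactly supported kernels whose support shrinks in proportion to $h_n$ [4, 8]. In the present paper the kernel is always fixed.

Pointwise convergence for continuous targets was discussed by Vazquez and Bect [18], who corrected an earlier claim that it holds in general. For polynomial interpolation, the counterpart of (ii) is the Erdős–Turán theorem [6]. It is accompanied by the Erdős–Vértesi theorem [7], which gives almost everywhere divergence for some continuous function whatever the nodes. To our knowledge, the corresponding question for (ii) has not been studied: *do the interpolants of a continuous function converge almost everywhere, and if not, how much continuity is needed?*

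**Main contributions.** For every Sobolev kernel and every nested quasi-uniform sequence, we prove that $\Pi^nf\to f$ almost everywhere if $f$ has a modulus of continuity $\omega$ with
$$\int_0^1\omega(t)^2\log^2\frac1t\,\frac{dt}{t}<\infty \tag{1.1}$$
(Theorem 3.2). Thus logarithmic continuity takes the place of the $N/2$ derivatives in (i). For a $\beta$-Hölder target with $0<\beta\le1$ and $\beta<N/2$, the exceptional set has Hausdorff dimension at most $N-2\beta$.

Continuity alone is not enough, even for the widely used kernel $(1-|x|)_+^4(4|x|+1)$ in $\mathbb R^3$. Let $k$ be any Wendland kernel with support radius $1$ in odd dimension $N\ge3$, and let $\operatorname{diam}\Omega>2$. Then every nested quasi-uniform sequence admits a continuous function whose interpolants are unbounded almost everywhere (Theorem 5.4). If moreover $h_{n+1}\le\theta h_n$ with $\theta<1$, the exact condition for almost everywhere convergence is $\sum_n\omega(h_n)^2<\infty$. These kernels also attain the dimension bound $N-2\beta$ for $0<\beta<1$.

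Finally, (1.1) cannot be weakened. For every $N$ and $\tau>N/2$ there are a Sobolev kernel and a node sequence in $(0,1)^N$ such that each modulus violating (1.1) allows almost everywhere divergence (Theorem 6.2). In particular, the locality assumption in the uniform convergence theorem [5, Thm. 5.6] cannot be dropped.

Several ingredients are classical. The convergence proof combines the bump function argument of [3, 5] with the Rademacher–Menshov argument, and the Hilbert kernel in Section 6 is modeled on Menshov's counterexample; see [11]. Random signs are used as in [15]. The divergence for Wendland kernels comes from their singularity on the boundary of the support. Hangelbroek and Rieger [10] observe that this singularity prevents the associated convolution operator from being pseudolocal. A related phenomenon in kriging is the failure of the screening effect for rapidly varying spectral densities [17]; see also [13].

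Section 2 collects the basic estimates, and Section 3 proves convergence. Section 4 gives a general criterion for divergence. It is applied to Wendland kernels in Section 5 and to condition (1.1) in Section 6. Section 7 lists open problems.

## 2 Background on Sobolev kernel interpolation

Throughout, $\Omega\subset\mathbb R^N$ is a bounded (connected) Lipschitz domain, and $\widehat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. A *Sobolev kernel of order* $\tau>N/2$ is a kernel $k(x,y)=\Phi(x-y)$ with a real, even $\Phi\in C(\mathbb R^N)\cap L^1(\mathbb R^N)$ such that
$$c_\Phi(1+|\xi|^2)^{-\tau}\le\widehat\Phi(\xi)\le C_\Phi(1+|\xi|^2)^{-\tau}. \tag{2.1}$$
Its native space $\mathcal H$ on $\mathbb R^N$ is $W_2^\tau(\mathbb R^N)$ with an equivalent norm [19, Cor. 10.13].

For a finite set $X\subset\Omega$, let $V(X)=\operatorname{span}\{\Phi(\cdot-y):y\in X\}$. If $d$ is a real function defined at least on $X$, then $\Pi_Xd\in V(X)$ denotes its interpolant on $X$. On $\mathcal H$, the operator $\Pi_X$ is the orthogonal projection onto $V(X)$. Functions on finite sets are called *data*, and $\|d\|_2$ and $\|d\|_\infty$ are their unweighted $\ell^2$ and $\ell^\infty$ norms.

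The fill distance and the separation distance are
$$h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X),\qquad q_X=\tfrac12\min\{|y-y'|:y,y'\in X,\ y\ne y'\}.$$
A *nested quasi-uniform sequence* is a sequence $X_1\subsetneq X_2\subsetneq\cdots$ of finite subsets of $\Omega$ with $\sup_nh_{X_n}/q_{X_n}<\infty$. We write $\Pi^n=\Pi_{X_n}$ and $h_n=h_{X_n}$. Then $q_{X_n}\le h_n\to0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $C^\omega(\overline\Omega)$ consists of all $f$ with $|f(x)-f(y)|\le C_f\,\omega(|x-y|)$.

We say that $X$ *has scale* $h$ if $h_X\le\rho h$ and $q_X\ge h/\rho$, where $\rho\ge1$ is fixed. Here $h$ is always assumed to lie below a threshold depending on $\Omega$, $\tau$ and $\rho$. The letters $c,C$ denote positive constants that may change from line to line. In this section and in Proposition 3.1 they depend only on $\Omega,\tau,c_\Phi,C_\Phi$ and $\rho$.

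Fix $\varphi\in C_c^\infty(B(0,1))$ with $0\le\varphi\le1$ and $\varphi(0)=1$. For data $d$ on $X$ and $r\le\min\{q_X,1\}$, the function
$$\mathcal B_rd=\sum_{y\in X}d(y)\,\varphi\Big(\frac{\cdot-y}{r}\Big)$$
interpolates $d$. Its summands have disjoint supports, so $\|\mathcal B_rd\|_{W_2^s}\le C_sr^{N/2-s}\|d\|_2$ for integers $s\ge0$. The interpolation inequality for Sobolev norms extends this to real $s\ge0$. Hence
$$\|\mathcal B_rd\|_{L^2}\le Cr^{N/2}\|d\|_2,\qquad \|\Pi_Xd\|_{\mathcal H}\le\|\mathcal B_rd\|_{\mathcal H}\le Cr^{N/2-\tau}\|d\|_2. \tag{2.2}$$

We need the estimate for functions with scattered zeros in a norm that controls point values. Put
$$\|u\|_{[h]}^2=h^N\sum_P\sup_{P\cap\Omega}|u|^2,$$
where $P$ runs over the cubes $h(\nu+[0,1)^N)$, $\nu\in\mathbb Z^N$, that meet $\Omega$. Clearly $\|u\|_{L^2(\Omega)}\le\|u\|_{[h]}\le C\sup_\Omega|u|$.

**Lemma 2.1.** *If $h_X\le\rho h$ and $u\in\mathcal H$ vanishes on $X$, then $\|u\|_{[h]}\le Ch^\tau\|u\|_{\mathcal H}$.*

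*Proof.* By [1, Thm. 4.1], which covers all real $\tau>N/2$, we have $\|u\|_{L^2(\Omega)}\le Ch^\tau\|u\|_{W_2^\tau(\Omega)}$. Stein's extension operator [16, Ch. VI] is bounded on all Sobolev spaces of nonnegative integer order, and by interpolation on those of fractional order. It gives an extension $v$ of $u|_\Omega$ with
$$\|v\|_{L^2(\mathbb R^N)}+h^\tau\|v\|_{W_2^\tau(\mathbb R^N)}\le Ch^\tau\|u\|_{\mathcal H}.$$
Apply the Sobolev embedding to $v(h\,\cdot)$ on each unit cube and sum. This gives
$$\|u\|_{[h]}^2\le Ch^N\|v(h\,\cdot)\|_{W_2^\tau(\mathbb R^N)}^2\le C\int(1+h^2|\xi|^2)^\tau|\widehat v(\xi)|^2d\xi\le Ch^{2\tau}\|u\|_{\mathcal H}^2.\qquad\square$$

The next lemma is the Rademacher–Menshov argument in the form we need.

**Lemma 2.2.** *Let $u_0,\dots,u_M\in\mathcal H$ have pairwise orthogonal increments, and let $\|\cdot\|$ be either $\|\cdot\|_{L^2(\Omega)}$ or $\|\cdot\|_{[h]}$. Let $A$ be a linear map with $\|Aw\|\le\alpha\|w\|_{\mathcal H}$ on the span of the increments. Then*
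$$\Big\|\max_{a,b}|A(u_b-u_a)|\Big\|\le C\alpha\log(2M)\,\|u_M-u_0\|_{\mathcal H}.$$

*Proof.* By repeating $u_M$ we may assume $M=2^L$. Every index interval is a union of at most $2(L+1)$ nonoverlapping dyadic intervals. Hence, pointwise,
$$\max_{a,b}|A(u_b-u_a)|^2\le2(L+1)\sum_{[a,b]\text{ dyadic}}|A(u_b-u_a)|^2.$$
For either norm, $\|u\|^2$ is a monotone and subadditive functional of $|u|^2$. By orthogonality, the dyadic intervals of each of the $L+1$ lengths contribute at most $\alpha^2\|u_M-u_0\|_{\mathcal H}^2$ to the sum. $\square$

## 3 Almost everywhere convergence for general Sobolev kernels

A nested sequence can contain about $h^{-N}$ sets of scale $h$, which is too many for the $L^2$ errors to be summed. Nestedness reduces this factor to a logarithm.

**Proposition 3.1.** *Let $Y_1\subset\dots\subset Y_M$ all have scale $h$. For $u\in\mathcal H$ and data $d$ on $Y_M$,*
$$\Big\|\max_a|u-\Pi_{Y_a}u|\Big\|_{[h]}\le C\log(2M)\,h^\tau\|u\|_{\mathcal H}, \tag{3.1}$$
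$$\Big\|\max_a|\Pi_{Y_a}d|\Big\|_{L^2(\Omega)}\le C\log(2M)\,h^{N/2}\|d\|_2. \tag{3.2}$$

*Proof.* The increments of $\Pi_{Y_1}u,\dots,\Pi_{Y_M}u,u$ are pairwise orthogonal and vanish on $Y_1$. So (3.1) follows from Lemmas 2.1 and 2.2, with $A$ the identity. For (3.2), take $u=\mathcal B_{h/\rho}d$ and use (2.2). $\square$

**Theorem 3.2.** *Let $k$ be a Sobolev kernel of order $\tau>N/2$, let $(X_n)$ be a nested quasi-uniform sequence, and let $f\in C^\omega(\overline\Omega)$.*

*(a) If $\omega$ satisfies (1.1), then $\Pi^nf\to f$ almost everywhere in $\Omega$.*

*(b) The same conclusion holds if $\tau>1$ and $\sum_n\omega(h_n)^2<\infty$.*

*(c) If $\omega(t)=t^\beta$ with $0<\beta\le1$ and $\beta<N/2$, then $\Pi^nf\to f$ in $\Omega$ outside a set of Hausdorff dimension at most $N-2\beta$.*

*Proof.* Constants may depend on $f$. By McShane's extension and a cutoff, we may assume that $f$ has compact support in $\mathbb R^N$ and modulus of continuity at most $C\omega$. Let $f_i$ be its mollification at scale $2^{-i}$. The derivatives of order $s$ of $f_i-f_{i-1}$ are bounded by $C_s2^{is}\omega(2^{-i})$. Hence $\|f_i-f_{i-1}\|_{\mathcal H}\le C2^{i\tau}\omega(2^{-i})$, and
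$$\|f-f_j\|_{L^\infty}\le C\omega(2^{-j}),\qquad\|f_j\|_{\mathcal H}\le C2^{j\tau}\tilde\omega_j,\qquad\tilde\omega_j:=\sum_{i=0}^j2^{-(j-i)\tau}\omega(2^{-i}).$$

Let $j$ be large and $h=2^{-j}$. Put $e_j=\max|f-\Pi^nf|$, where the maximum is over all $n$ with $h/2<h_n\le h$, and $e_j=0$ if there is no such $n$. These sets $X_n$ have scale $h$ for a suitable fixed $\rho$. There are at most $Ch^{-N}$ of them, since their cardinalities are distinct and at most $Ch^{-N}$. Let $Y$ be the largest one, and put
$$u=f_j+\mathcal B_{h/\rho}\big((f-f_j)|_Y\big).$$
Then $u=f$ on $Y$ and $\|f-u\|_{L^\infty}\le C\omega(h)$. By (2.2), $\|u\|_{\mathcal H}\le Ch^{-\tau}\tilde\omega_j$. Since $\Pi^nf=\Pi^nu$ for the indices in question, (3.1) gives
$$\|e_j\|_{[h]}\le Cj\,\tilde\omega_j. \tag{3.3}$$

(a) Condition (1.1) means that $\sum_jj^2\omega(2^{-j})^2<\infty$. Since $j\le(i+1)(j-i+1)$ for $0\le i\le j$, Young's convolution inequality gives $\sum_jj^2\tilde\omega_j^2<\infty$. Thus $\sum_je_j^2$ is integrable, and $e_j\to0$ almost everywhere.

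(b) If $\tau>1$, concavity gives $\tilde\omega_j\le C\omega(2^{-j})$. Using (3.1) with $M=1$, we get $\|f-\Pi^nf\|_{L^2(\Omega)}\le C\omega(h_n)$. Hence $\sum_n|f-\Pi^nf|^2$ is integrable.

(c) Here $\tilde\omega_j\le C2^{-j\beta}$ because $\beta<\tau$. By (3.3), the set $\{e_j>1/j\}$ is covered by $Cj^42^{j(N-2\beta)}$ cubes of side $2^{-j}$. Every point of nonconvergence lies in infinitely many of these sets. Such points therefore form a set of $s$-dimensional Hausdorff measure zero for each $s>N-2\beta$. $\square$

## 4 A general criterion for almost everywhere divergence

Both of our divergence results rest on one mechanism: uniformly small data can produce an interpolant that is not small on a prescribed cell.

Let $(X_n)$ be a nested quasi-uniform sequence and $\gamma\in\{0,1\}$. Consider a subsequence $Z_j=X_{n_j}$, $j\ge1$, whose separation distances $\delta_j=q_{Z_j}$ satisfy $\delta_{j+1}\le\delta_j/2$. Given nonempty sets $I_j\subset\{1,\dots,n_j\}$ and data $d$ on $Z_j$, put
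$$\mathcal M_jd=j^{-\gamma}\max_{n\in I_j}|\Pi^nd|.$$

**Definition 4.1.** The subsequence is *focusing of order* $\gamma$ if there are sets $I_j$, constants $c,C,R_0>0$ and, for all large $j$, a finite family $\mathcal Q_j$ of disjoint open *cells* $Q\subset\Omega$ and data $b_Q$ on $Z_j$ vanishing on $Z_{j-1}$, such that:

- **(F1)** $\|\mathcal M_jd\|_{L^2(\Omega)}\le C\delta_j^{N/2}\|d\|_2$ for all data $d$ on $Z_j$.
- **(F2)** $\|b_Q\|_\infty\le1/j$ and $\delta_j^N\|b_Q\|_2^2\le C|Q|$ for $Q\in\mathcal Q_j$, and $\sum_{Q\in\mathcal Q_j}b_Q(y)^2\le C$ for $y\in Z_j$.
- **(F3)** For every ball $U\subset\Omega$ of radius at most $R_0$ and all $j\ge j(U)$,
$$\sum_{Q\in\mathcal Q_j,\ Q\subset U}\int_Q\mathcal M_jb_Q\ge c|U|.$$

We first combine the $b_Q$ into bounded data $d$ for which $\mathcal M_jd$ has size about $t^{-1/2}$ on a set of measure about $t$.

**Lemma 4.2.** *Let $(Z_j)$ be focusing. For large $j$ and $j^{-2}\le t\le1$, there are random data $d$ on $Z_j$ and a random set $T\subset\Omega$ with the following properties. The data vanish on $Z_{j-1}$ and satisfy $\|d\|_\infty\le1$ and $\|\mathcal M_jd\|_{L^2(\Omega)}\le C$. Each point belongs to $T$ with probability at most $t$. For $U$ and $j$ as in (F3),*
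$$\mathbb E\int_{T\cap U}\mathcal M_jd\ge c\sqrt t\,|U|.$$
*The constants do not depend on $j$, $t$ or $U$.*

*Proof.* Let $\zeta_Q$, $Q\in\mathcal Q_j$, be independent and take the values $1,-1,0$ with probabilities $t/2$, $t/2$, $1-t$. For a small constant $\kappa\in(0,1)$, put
$$T=\bigcup_{\zeta_Q\ne0}Q,\qquad d(y)=\sin\Big(\kappa t^{-1/2}\sum_Q\zeta_Qb_Q(y)\Big).$$
The $L^2$ bound follows from (F1) and $\#Z_j\le C\delta_j^{-N}$. Only the lower bound remains to be proved.

Fix $y$ and write $v_Q=\kappa t^{-1/2}b_Q(y)$. By (F2), $|v_Q|\le\kappa$ and $t\sum_Qv_Q^2\le C\kappa^2$. Independence gives
$$\mathbb E[\zeta_Qd(y)]=t\sin v_Q\prod_{Q'\ne Q}\big(1-t(1-\cos v_{Q'})\big),$$
and the product lies in $[1-C\kappa^2,1]$. Hence $\mathbb E[\zeta_Qd]=\kappa\sqrt t\,(b_Q+e_Q)$ with $|e_Q|\le C\kappa^2|b_Q|$ at every node.

For each $x$, the map $d\mapsto\mathcal M_jd(x)$ is a seminorm. Therefore
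$$\mathbb E\big[|\zeta_Q|\,\mathcal M_jd\big]\ge\kappa\sqrt t\,(\mathcal M_jb_Q-\mathcal M_je_Q).$$
The Cauchy–Schwarz inequality, (F1) and (F2) give $\int_Q\mathcal M_je_Q\le C\kappa^2|Q|$. Integrating over $Q$ and summing over $Q\subset U$, we obtain the lower bound $\kappa\sqrt t\,(c-C\kappa^2)|U|$ from (F3). Now fix $\kappa$ small enough. $\square$

The next lemma rules out cancellation between different levels.

**Lemma 4.3.** *Let $g_1,g_2,\ldots\in\mathcal H$, and let $\varepsilon_i$ be independent symmetric signs. Suppose that $f=\sum_i\varepsilon_ig_i$, summed in fixed finite blocks, almost surely converges uniformly. Put*
$$D=\{x\in\Omega:\ \sup\nolimits_{i,n}|\Pi^ng_i(x)|=\infty\}.$$
*If $\mu$ is a finite Borel measure on $\Omega$, then almost surely $\sup_n|\Pi^nf(x)|=\infty$ for $\mu$-almost every $x\in D$.*

*Proof.* Fix $x\in D$ and $\Lambda>0$, and choose $i,n$ with $|\Pi^ng_i(x)|>\Lambda$. Reversing $\varepsilon_i$ changes $\Pi^nf(x)$ by more than $2\Lambda$, so $|\Pi^nf(x)|>\Lambda$ with probability at least $1/2$. Letting $\Lambda\to\infty$ shows that $\sup_n|\Pi^nf(x)|=\infty$ with probability at least $1/2$.

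This is a tail event, because $|\Pi^ng_i(x)|\le C\|g_i\|_{\mathcal H}$ for all $n$. Its probability is therefore $1$, and Fubini's theorem gives the claim. $\square$

**Theorem 4.4.** *Let $(Z_j)$ be focusing of order $\gamma$, and let $\omega$ be a modulus with $\sum_jj^{2\gamma}\omega(\delta_j)^2=\infty$. Then there is $f\in C^\omega(\overline\Omega)$ with $\sup_n|\Pi^nf(x)|=\infty$ for almost every $x\in\Omega$.*

*Proof.* **Step 1: Amplitudes.** For $m\ge0$ put $r_m=\delta_{2^{m+1}}$ and $\Delta_m=\omega(r_m)-\omega(r_{m+1})$, and let $w=2^{2\gamma+1}$. By monotonicity, $\sum_mw^m\omega(r_m)^2=\infty$. Since
$$w^{m/2}\omega(r_m)=\sum_{i\ge0}w^{-i/2}\,w^{(m+i)/2}\Delta_{m+i},$$
Young's inequality forces $\sum_mw^m\Delta_m^2=\infty$. Put $\alpha_m=\Delta_m$ if $\Delta_m\ge8^{-m}$, and $\alpha_m=0$ otherwise. As $w\le8$, we still have $\sum_mw^m\alpha_m^2=\infty$. Thus the numbers $A_j=j^\gamma\alpha_m$, where $2^m\le j<2^{m+1}$, satisfy $\sum_jA_j^2=\infty$.

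Let $v_j=\min\{1,A_j^2\}$ and $t_j=v_j/(1+v_1+\dots+v_j)$. Then $\sum_jt_j=\infty$ by the Abel–Dini theorem. Let $\mathcal J$ be the set of all sufficiently large $j$ with $t_j\ge j^{-2}$. Then
$$\sum_{j\in\mathcal J}t_j=\infty,\qquad t_j/A_j^2\to0\quad(j\to\infty,\ j\in\mathcal J). \tag{4.1}$$

**Step 2: Choice of the data.** For $j\in\mathcal J$, take independent pairs $(d_j,T_j)$ from Lemma 4.2 with $t=t_j$, and put $S_j=\mathcal M_jd_j$. We claim that for every $\Lambda\in\mathbb N$,
$$\sum_{j\in\mathcal J}\mathbb P\big(A_jS_j(x)>\Lambda\big)=\infty\quad\text{for almost every }x\in\Omega. \tag{4.2}$$
Otherwise the sum is bounded on a set $G$ of positive measure. The sets $G_j=\{x\in G:A_jS_j(x)>\Lambda\}$ then satisfy $\sum_j\mathbb E|G_j|<\infty$.

Let $\eta>0$. By outer regularity and Vitali's covering theorem, there is a finite disjoint union $U\subset\Omega$ of balls of radius at most $R_0$ with $|U|\ge|G|/2$ and $|U\setminus G|\le\eta$. Every point of $U$ satisfies $A_jS_j\le\Lambda$, or lies in $G_j$, or lies in $U\setminus G$. For large $j\in\mathcal J$, Lemma 4.2 and the Cauchy–Schwarz inequality therefore give
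$$c\sqrt{t_j}\,|G|\le\mathbb E\int_{T_j\cap U}S_j\le\frac{\Lambda t_j|\Omega|}{A_j}+C\big(\mathbb E|G_j|\big)^{1/2}+C\sqrt{t_j\eta}.$$
The first term on the right is $o(\sqrt{t_j})$ by (4.1). For small $\eta$ it follows that $\mathbb E|G_j|\ge c|G|^2t_j$ for all large $j\in\mathcal J$. This contradicts (4.1) and proves (4.2).

By the second Borel–Cantelli lemma and Fubini's theorem, we can now fix the data $d_j$ so that $\sup_{j\in\mathcal J}A_jS_j=\infty$ almost everywhere.

**Step 3: The target function.** For $j\in\mathcal J$ with $2^m\le j<2^{m+1}$, put $g_j=\alpha_m\mathcal B_{r_m}d_j$. Then $\max_{n\in I_j}|\Pi^ng_j|=A_jS_j$. By Lemma 4.3, it remains to show that for all signs, $f=\sum_j\varepsilon_jg_j$ converges uniformly in dyadic blocks and belongs to $C^\omega(\overline\Omega)$.

The data $d_j$ of the $m$-th block have disjoint supports in $Z_{2^{m+1}}$, whose separation distance is $r_m$. So all bumps in this block have disjoint supports. The block is therefore bounded by $\alpha_m$ and has Lipschitz constant at most $C\alpha_m/r_m$. Uniform convergence follows from $\sum_m\alpha_m\le\omega(r_0)$. For $s=|x-y|>0$,
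$$|f(x)-f(y)|\le C\sum_m\alpha_m\min\{1,s/r_m\}.$$
The terms with $r_m\le s$ add up to at most $\omega(s)$ by telescoping. If other nonzero terms occur, let $m$ be the largest of their indices. For $m\ge1$ we have $r_m/r_{m-1}\le2^{-2^m}\le C8^{-m}\le C\alpha_m$, so that
$$\sum_{i<m}\frac{\alpha_i}{r_i}\le\frac{\omega(r_0)}{r_{m-1}}\le C\frac{\alpha_m}{r_m}.$$
These terms thus contribute at most $Cs\,\omega(r_m)/r_m$, which is at most $C\omega(s)$ by concavity. $\square$

## 5 Divergence of Wendland kernel interpolation in odd dimensions

In this section $N\ge3$ is odd, $\operatorname{diam}\Omega>2$, and $\Phi(x)=\phi_{N,m}(|x|)$ with $m\in\mathbb N_0$. Here
$$\phi_{N,m}=\mathcal I^m(1-\cdot)_+^{(N+1)/2+m},\qquad\mathcal I\phi(r)=\int_r^\infty s\,\phi(s)\,ds,$$
is Wendland's function. Other support radii follow by scaling. The kernel is a Sobolev kernel of order $\tau=(N+1)/2+m$ [19, Thm. 10.35].

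On $[0,1]$, the function $\phi_{N,m}$ is a polynomial. Each application of $\mathcal I$ raises the order of the zero at $1$ by exactly one. This order is therefore $\lambda=(N+1)/2+2m$, and
$$N-2\tau+\lambda=\frac{N-1}2. \tag{5.1}$$

We begin by isolating the singularity of $\Phi$ on the unit sphere.

**Lemma 5.1.** *There are a radial function $g\in C_c^\infty(B(0,1))$ and an interval $J\subset(-1,1)$ of positive length with the following property. For small $r>0$ and $|x|\ge r$, the function $F_r=r^{-2\tau}\,\Phi*g(\cdot/r)$ satisfies*

- *$F_r(x)=0$ unless $\big||x|-1\big|<r$;*
- *$|F_r(x)|\le Cr^{(N-1)/2}$;*
- *$|F_r(x)|\ge cr^{(N-1)/2}$ if $|x|\in1+rJ$.*

*Proof.* Away from the origin, $\Delta|x|^a=a(a+N-2)|x|^{a-2}$. As $N$ is odd, subtracting $2$ repeatedly from an integer $a\ge0$ leads to $0$ or to $2-N$. Hence there is $L$ such that $\Delta^L\Phi=0$ away from the origin and the unit sphere. Take $g=\Delta^L\psi$, where $\psi\in C_c^\infty(B(0,1))$ is radial and $\int\psi=1$. Integration by parts gives the first assertion.

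Near the unit sphere, $\Phi(y)=a_0(1-|y|)_+^\lambda+O\big(\big|1-|y|\big|^{\lambda+1}\big)$ with $a_0\ne0$. For $|s|\le1$ and $|v|\le1$ we have $1-|(1+rs)e_1-rv|=r(v_1-s)+O(r^2)$. By (5.1),
$$F_r\big((1+rs)e_1\big)=r^{(N-1)/2}\big(a_0P(s)+O(r)\big),\qquad P(s)=\int(v_1-s)_+^\lambda\,g(v)\,dv.$$
Let $\bar\psi(v_1)$ be the integral of $\psi$ over the other variables. Then $P^{(\lambda+1)}=\pm\lambda!\,\bar\psi^{(2L)}$. This is not identically zero on $(-1,1)$, since $\bar\psi\ne0$ has compact support there. Choose a compact interval $J\subset(-1,1)$ on which $P$ has no zero, and recall that $F_r$ is radial. $\square$

We shall repeatedly use the following *packing bound*, which follows by comparing volumes. Let $r\le\sigma\le R\le2$. A set with separation distance at least $\sigma$ has at most $C_N(R/\sigma)^{N-1}$ points that lie both in a given ball of radius $R$ and within distance $r$ of a given sphere with radius in $[1/2,3/2]$.

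Let $X\subset\Omega$ have small separation distance $q$ and satisfy $h_X\le\rho q$. Let $r=\kappa_Nq$, where $\kappa_N\in(0,1)$ depends only on $N$ and is chosen in the next proof. Put
$$\Omega_r=\{z\in\Omega:\operatorname{dist}(z,X\cup\partial\Omega)\ge r\},\qquad w_z=F_r(\cdot-z)|_X\quad(z\in\Omega_r).$$
The data $w_z$ are supported in the shell of points within distance $r$ of the unit sphere about $z$. By Lemma 5.1 and the packing bound,
$$\|w_z\|_\infty\le Cq^{(N-1)/2},\qquad\|w_z\|_2\le C. \tag{5.2}$$
Although these data are small and located far from $z$, their interpolant has size about one near $z$ for a positive proportion of the points $z$.

**Lemma 5.2.** *(a) For $z\in\Omega_r$ we have $\int_{B(z,r)}|\Pi_Xw_z|\ge c\,r^N\|w_z\|_2^2$.*

*(b) There is $R_0>0$ such that, whenever $B(x_0,2R)\subset\Omega$ and $Cq\le R\le R_0$,*
$$\int_{\Omega_r\cap B(x_0,R)}\|w_z\|_2^2\,dz\ge cR^N.$$

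*Proof.* (a) The function $u=F_r(\cdot-z)$ lies in $\mathcal H$, and $s=\Pi_Xw_z$ is its orthogonal projection. By the reproducing property, $\langle v,u\rangle_{\mathcal H}=r^{-2\tau}\int v(x)\,g((x-z)/r)\,dx$ for $v\in V(X)$. Therefore
$$\|s\|_{\mathcal H}^2=\langle s,u\rangle_{\mathcal H}\le Cr^{-2\tau}\int_{B(z,r)}|s|. \tag{5.3}$$

The function $s$ vanishes at all nodes outside the shell, and these nodes have fill distance at most $Cq$. Indeed, by the cone condition each point of $\Omega$ is within $Cq$ of a ball of radius $4\rho q$ contained in $\Omega$. That ball contains a point at distance at least $3\rho q$ from the sphere, and the node nearest to this point lies outside the shell.

A cube of side $q$ contains boundedly many nodes. So Lemma 2.1 gives
$$q^N\|w_z\|_2^2\le C\|s\|_{[q]}^2\le Cq^{2\tau}\|s\|_{\mathcal H}^2.$$
Together with (5.3), this proves (a).

(b) Since $\Omega$ is connected and has diameter greater than $2$, the unit sphere about any $x_0\in\overline\Omega$ meets $\Omega$. By compactness, there is $R_0\in(0,1/4]$ such that each such sphere passes through the center of a ball of radius $R_0$ contained in $\Omega$. Hence at least $cRq^{-N}$ nodes $y$ satisfy $\big||y-x_0|-1\big|\le R/4$.

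For such a node, each sphere about $y$ with radius in $1+rJ$ meets $B(x_0,R)$ in area at least $c_NR^{N-1}$. By the packing bound, the part of this intersection within distance $r$ of $X$ has area at most
$$C_N(R/q)^{N-1}r^{N-1}=C_N\kappa_N^{N-1}R^{N-1}.$$
Choose $\kappa_N$ so that this is at most $c_NR^{N-1}/2$. Then the set of $z\in\Omega_r\cap B(x_0,R)$ with $|z-y|\in1+rJ$ has volume at least $crR^{N-1}$. On this set $w_z(y)^2\ge cr^{N-1}$. Summing over $y$ gives the lower bound
$$cRq^{-N}\cdot rR^{N-1}\cdot r^{N-1}\ge cR^N.\qquad\square$$

**Proposition 5.3.** *Let $(X_n)$ be a nested quasi-uniform sequence. There is $K\ge2$ such that every subsequence $Z_j=X_{n_j}$ with $\delta_{j+1}\le\delta_j/K$ is focusing of order $0$, with $I_j=\{n_j\}$. The cells are balls of radius $\kappa_N\delta_j$. For large $j$, the inequality in (F3) holds for all balls $U\subset\Omega$ with radius in $[C\delta_j,R_0]$.*

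*Proof.* Take $X=Z_j$ with $j$ large. Choose points of the compact set $\Omega_r$ successively: each maximizes $\|w_z\|_2$ among the points at distance at least $2r$ from those already chosen. The process stops after finitely many steps. The cells are the disjoint balls $Q=B(z_Q,r)$ about the chosen points. Let $b_Q$ equal $w_{z_Q}$ on $Z_j\setminus Z_{j-1}$ and zero on $Z_{j-1}$.

Condition (F1) is (3.2) with $M=1$. By the packing bound, each node lies in the support of at most $C\delta_j^{1-N}$ of the $b_Q$. Together with (5.2), this gives (F2).

By construction, every $z\in\Omega_r$ is within $2r$ of some $z_Q$ with $\|w_{z_Q}\|_2\ge\|w_z\|_2$. For $U=B(x_0,2R)$, Lemma 5.2 therefore yields
$$\sum_{Q\subset U}\int_Q|\Pi_Xw_{z_Q}|\ge c\sum_{Q\subset U}r^N\|w_{z_Q}\|_2^2\ge c\int_{\Omega_r\cap B(x_0,R)}\|w_z\|_2^2\,dz\ge c|U|.$$
The packing bound for $Z_{j-1}$ gives $\|w_{z_Q}-b_Q\|_2^2\le C(\delta_j/\delta_{j-1})^{N-1}\le CK^{1-N}$. By the Cauchy–Schwarz inequality and (F1), replacing $w_{z_Q}$ by $b_Q$ changes the integral over $Q$ by at most $CK^{(1-N)/2}|Q|$. None of the constants depends on $K$, so (F3) holds if $K$ is large. $\square$

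**Theorem 5.4.** *Let $N\ge3$ be odd, let $\Phi=\phi_{N,m}(|\cdot|)$ with $m\in\mathbb N_0$, and let $\Omega$ be a bounded Lipschitz domain with $\operatorname{diam}\Omega>2$. Let $(X_n)$ be any nested quasi-uniform sequence in $\Omega$.*

*(a) There is $f\in C(\overline\Omega)$ with $\sup_n|\Pi^nf(x)|=\infty$ for almost every $x\in\Omega$.*

*(b) Suppose that $h_{n+1}\le\theta h_n$ for some $\theta<1$ and all $n$, and let $\omega$ be a modulus. Then $\Pi^nf\to f$ almost everywhere for every $f\in C^\omega(\overline\Omega)$ if and only if $\sum_n\omega(h_n)^2<\infty$. If the series diverges, the function in (a) can be taken in $C^\omega(\overline\Omega)$.*

*(c) For $0<\beta<1$ there is a $\beta$-Hölder function $f$ for which $\{x\in\Omega:\sup_n|\Pi^nf(x)|=\infty\}$ has Hausdorff dimension $N-2\beta$.*

*Proof.* (a) Take a subsequence as in Proposition 5.3. The modulus
$$\omega(t)=\sum_{j\ge1}\big(j^{-1/2}-(j+1)^{-1/2}\big)\min\{1,t/\delta_j\}$$
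satisfies $\omega(\delta_j)\ge j^{-1/2}$, so Theorem 4.4 applies.

(b) Sufficiency is Theorem 3.2(b). For the converse, Proposition 5.3 applies to $n_j=pj$ if the integer $p$ is large. By monotonicity, concavity and quasi-uniformity, $\sum_n\omega(h_n)^2=\infty$ implies $\sum_j\omega(\delta_j)^2=\infty$. Now use Theorem 4.4.

(c) By Theorem 3.2(c), only the lower bound is needed. Take a subsequence as in Proposition 5.3. We consider only large $j$ and put $L_j=\log(1/\delta_j)\ge cj$.

*Good cells.* Call $Q\in\mathcal Q_j$ good if $\int_Q|\Pi_{Z_j}b_Q|\ge c_1|Q|$. By (F1) and (F2), this integral never exceeds $C|Q|$. Hence, for a small fixed $c_1$, Proposition 5.3 shows that each ball in $\Omega$ of radius $R\in[C\delta_j,R_0]$ contains at least $c(R/\delta_j)^N$ good cells.

By (2.2), (3.2) and (5.2), the function $\Pi_{Z_j}b_Q$ has $\mathcal H$-norm at most $C\delta_j^{N/2-\tau}$ and $L^2(\Omega)$-norm at most $C\delta_j^{N/2}$. After rescaling $Q$ to the unit ball, these functions are therefore bounded in $W_2^\tau$, and so equicontinuous. Thus each good cell contains a ball $Q'$ of radius $c\delta_j$ on which $|\Pi_{Z_j}b_Q|\ge c_1/2$.

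*Selection of cells.* Put
$$t_j=\delta_j^{2\beta}L_j^{-4},\qquad R_j=\delta_j^{1-2\beta/N}L_j^2.$$
There is a family $\mathcal G_j$ of good cells such that

1. $\sum_{Q\in\mathcal G_j}b_Q(y)^2\le Ct_j$ for all $y\in Z_j$;
2. every ball of radius $R_j$ in $\Omega$ contains a member of $\mathcal G_j$.

To see this, select each good cell independently with probability $t_j$. For a given $y$, at most $C\delta_j^{1-N}$ cells have $b_Q(y)\ne0$, and each has $b_Q(y)^2\le C\delta_j^{N-1}$. By Chernoff's inequality, property 1 fails at $y$ with probability at most $\exp(-ct_j\delta_j^{1-N})$. A given ball of radius $R_j/2$ in $\Omega$ contains no selected cell with probability at most $\exp(-cL_j^{2N-4})$. For property 2 it suffices to consider such balls with centers in $\delta_j\mathbb Z^N$. In total there are at most $Ce^{NL_j}$ events to exclude. Since $2\beta<N-1$ and $N\ge3$, their probabilities add up to less than $1$.

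*The divergence set.* Let $D_0$ be the set of points that lie in $\bigcup_{Q\in\mathcal G_j}Q'$ for infinitely many $j$. We use the mass transference principle [2] in the following form. If $r_i\to0$, $0<s<N$, and almost every point of some ball lies in infinitely many of the balls $B(x_i,r_i^{s/N})$, then $\limsup_iB(x_i,r_i)$ has Hausdorff dimension at least $s$. For $0<s<N-2\beta$ we have $(c\delta_j)^{s/N}\ge R_j$ for large $j$. Property 2 therefore gives $\dim_HD_0\ge N-2\beta$.

*The target function.* With independent symmetric signs $\varepsilon_Q$, put
$$f=\sum_jL_j^{1/4}\sum_{Q\in\mathcal G_j}\varepsilon_Q\,\mathcal B_{\delta_j}b_Q.$$
By property 1, Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$\Big\|\sum_{Q\in\mathcal G_j}\varepsilon_Qb_Q\Big\|_\infty\le C\sqrt{t_jL_j}=C\delta_j^\beta L_j^{-3/2}\quad\text{for all large }j.$$
The $j$-th block of $f$ then has $\beta$-Hölder norm at most $CL_j^{-5/4}$, which is summable. So $f$ is almost surely $\beta$-Hölder.

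Since $L_j\to\infty$, the set $D$ of Lemma 4.3 for the functions $L_j^{1/4}\mathcal B_{\delta_j}b_Q$ contains $D_0$. By Frostman's lemma, for each $i\in\mathbb N$ there is a probability measure $\mu_i$ on $D_0$ that vanishes on all Borel sets of dimension less than $N-2\beta-1/i$. Lemma 4.3 with $\mu=\sum_i2^{-i}\mu_i$ completes the proof. $\square$

## 6 Sharpness of the convergence condition on the cube

Let $\Omega=(0,1)^N$ with $N\ge1$, and let $\tau>N/2$. We perturb the Matérn kernel on each of a sequence of grids by a function that vanishes on that grid. Such a perturbation leaves the interpolation matrices of all subsets of the grid unchanged, but it alters the interpolants between the nodes.

Let $K$ be a large multiple of $4$. At level $j\ge1$ we write
$$\ell=K^j,\qquad h=\ell^{-2}.$$
Until $K$ is fixed at the end of the proof of Lemma 6.1, constants depend only on $N$ and $\tau$.

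### 6.1 The kernel and the nodes

Choose an even Schwartz function $\eta\ge0$ on $\mathbb R$ with $\eta(0)=1$, $\widehat\eta\ge0$ and $\operatorname{supp}\widehat\eta\subset[-1,1]$. Then $\eta\ge\cos1>1/2$ on $[-1,1]$. Define the truncated Hilbert kernel
$$H(u)=\frac{\eta(u/\ell)-\eta(u)}u.$$
It is an odd Schwartz function with
$$|H(u)|\le C\min\{1,\ell u^{-2}\},\qquad|H(u)-1/u|\le C(\ell^{-1}+u^{-2}). \tag{6.1}$$
The derivative of $\widehat H$ is supported in $[-1,1]$ and has $L^1$ norm at most $C$. Hence $\widehat H$ is supported in $[-1,1]$, and $|\widehat H|\le C$.

The Rudin–Shapiro sequence [14], reflected about $0$, provides numbers $\sigma_a=\sigma_{-a}\in\{\pm\ell^{-1/2}\}$, $|a|<\ell$, with $\sup_\vartheta|\sum_a\sigma_ae^{ia\vartheta}|\le C$. Set $\sigma_a=0$ for $|a|\ge\ell$. For a small $\kappa>0$, define
$$W(u)=\sum_a\sigma_aH(u-a\ell),\qquad \Psi_j(hu)=\kappa h^{2\tau-N}\sin(\pi u_1)\cos\Big(\frac{\pi u_1}2\Big)W(u_1)\prod_{i=2}^N\eta(u_i).$$
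The function $\Psi_j$ is real and even, and it vanishes on $h\mathbb Z^N$. Moreover,
$$|\widehat\Psi_j|\le C\kappa h^{2\tau},\qquad\operatorname{supp}\widehat\Psi_j\subset\{\xi:\ \tfrac12\le h|\xi_1|\le6,\ \ h|\xi_i|\le1\text{ for }i\ge2\}. \tag{6.2}$$
These supports are disjoint for different $j$, because $K^2\ge16$.

Let $\widehat\Phi_0(\xi)=(1+|\xi|^2)^{-\tau}$, and put $\Phi=\Phi_0+\sum_{j\ge1}\Psi_j$. By (6.1) and (6.2), $\|\Psi_j\|_{L^1}\le Ch^{2\tau-1/2}$ and $\|\Psi_j\|_{L^\infty}\le Ch^{2\tau-N}$. So the series converges uniformly and in $L^1$. Fix $\kappa=\kappa(N,\tau)$ so that $|\widehat\Psi_j|\le\widehat\Phi_0/2$ for all $j$. Then $\Phi$ satisfies (2.1) with $c_\Phi=1/2$ and $C_\Phi=3/2$.

Let $Z_j=h\mathbb Z^N\cap\Omega$, so that $\delta_j=h/2$. Start from $X_1=Z_1$, and pass from $Z_{j-1}$ to $Z_j$ by adding one point $h\nu$ at a time. First add the points with $\nu_1$ even. Then add the others, in increasing order of the residue of $\nu_1$ modulo $\ell$. The resulting sequence $(X_n)$ is nested and quasi-uniform. For $j\ge2$ it contains the sets
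$$Y_p=\{h\nu\in Z_j:\ \nu_1\text{ is even or }(\nu_1\bmod\ell)\le p\},\qquad p\in\mathbb N,\quad \ell/4\le p<3\ell/4.$$
These have scale $h$ with $\rho=2\sqrt N$, independently of $K$. Let $I_j$ be the set of their indices.

The cells at level $j$ are the cubes $Q=\ell^{-1}(m+(0,1)^N)$ with $m\in\{0,\dots,\ell-1\}^N$. For $0\le a<\ell$, put
$$b_Q(h\nu)=\sigma_{m_1-a}\sin\frac{\pi\nu_1}2\quad\text{if }a\ell<\nu_1<(a+1)\ell\ \text{ and }\ m_i\ell<\nu_i<(m_i+1)\ell\text{ for }i\ge2.$$
Set $b_Q=0$ at all other nodes. These data vanish when $\nu_1$ is even, and in particular on $Z_{j-1}$. They satisfy
$$\|b_Q\|_\infty\le\ell^{-1/2},\qquad h^N\|b_Q\|_2^2\le|Q|,\qquad\sum_Qb_Q(y)^2\le1. \tag{6.3}$$

### 6.2 Logarithmic growth of the interpolants

**Lemma 6.1.** *If $K$ is large enough, then for all large $j$ and all cells $Q$ at level $j$,*
$$\int_Q\max_p|\Pi_{Y_p}b_Q|\ge c\,|Q|\log\ell.$$

*Proof.* Fix $Q$ and $p$, and write $s_p=\Pi_{Y_p}b_Q$. We estimate $s_p$ on the strip
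$$Q_p=\{x\in Q:\ p\le x_1/h-m_1\ell<p+1\}.$$
With $S=\ell^{(N-1)/2}$ we have $|Q_p|^{1/2}=h^{N/2}S$.

**Step 1: Approximate coefficients.** Let $d(\nu)=b_Q(h\nu)$ for $h\nu\in Y_p$, and $d(\nu)=0$ for all other $\nu\in\mathbb Z^N$. With $\theta=(\pi/2)e_1$ we have $d(\nu)=\chi(\nu)\sin(\theta\cdot\nu)$. Here $\chi$ equals $\sigma_{m_1-a}$ on the box
$$a\ell<\nu_1\le a\ell+p,\qquad m_i\ell<\nu_i<(m_i+1)\ell\quad(i\ge2),$$
for $0\le a<\ell$, and vanishes elsewhere.

Let $L=\lceil\tau\rceil$. Define $\tilde\chi$ by removing from each box its first and last $2L$ layers in the direction $e_1$, and put $\tilde d(\nu)=\tilde\chi(\nu)\sin(\theta\cdot\nu)$. There are $\ell$ boxes, each face has at most $\ell^{N-1}$ points, and $\chi^2\le1/\ell$. Hence
$$\|d-\tilde d\|_2\le CS,\qquad\|\tilde\chi(\cdot+e_i)-\tilde\chi\|_2\le CS\quad(1\le i\le N).$$

For a $2\pi$-periodic symbol $\mathfrak m$, let $T_{\mathfrak m}$ denote the Fourier multiplier on $\ell^2(\mathbb Z^N)$. Suppose that $|\mathfrak m(\vartheta)-\mathfrak m(\pm\theta)|\le C|\vartheta\mp\theta|$ for all $\vartheta$. Then Parseval's identity and the bound on the differences of $\tilde\chi$ give
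$$T_{\mathfrak m}\tilde d(\nu)=\tilde\chi(\nu)\,\frac{\mathfrak m(\theta)e^{i\theta\cdot\nu}-\mathfrak m(-\theta)e^{-i\theta\cdot\nu}}{2i}+e(\nu),\qquad\|e\|_2\le CS. \tag{6.4}$$

Let $d^*=T_{\mathfrak m}\tilde d$ with $\mathfrak m(\vartheta)=\sin^{2L}\vartheta_1$. By (6.4), $\|d^*-d\|_2\le CS$. This multiplier is a combination of shifts by even multiples of $e_1$ of length at most $2L$. Thus $d^*$ is supported in the support of $d$.

For a function $F$ and a finitely supported sequence $e$, write
$$[F,e]=\frac{h^{N-2\tau}}{\lambda_h}\sum_\nu e(\nu)F(\cdot-h\nu),\qquad\lambda_h=\sum_{\mu\in\mathbb Z^N}\big(h^2+|\theta+2\pi\mu|^2\big)^{-\tau}\in[c,C].$$
Then $s^*=[\Phi,d^*]$ belongs to $V(Y_p)$.

**Step 2: Error terms.** Write $\Phi=\Phi^-+\Psi_j+\Phi^+$, where $\Phi^-=\Phi_0+\sum_{i<j}\Psi_i$ and $\Phi^+=\sum_{i>j}\Psi_i$. For $v\in[0,1)^N$, Fourier inversion and periodization give $[\Phi^-,d^*](h(\nu+v))=T_{\mathfrak m_v}\tilde d(\nu)$, where
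$$\mathfrak m_v(\vartheta)=\frac{\sin^{2L}\vartheta_1}{\lambda_h}\sum_{\mu\in\mathbb Z^N}h^{-2\tau}\,\widehat{\Phi^-}\Big(\frac{\vartheta+2\pi\mu}h\Big)e^{i(\vartheta+2\pi\mu)\cdot v}.$$
These symbols are uniformly bounded, because $h^{-2\tau}\widehat{\Phi^-}(\xi/h)\le C|\xi|^{-2\tau}$ and $L\ge\tau>N/2$.

On the unit balls about $\pm\theta$ we have $|\vartheta_1+2\pi\mu_1|>1/2>6/K^2$. By (6.2), only $\Phi_0$ contributes there. So the symbols are uniformly Lipschitz on these balls, and $\mathfrak m_0(\pm\theta)=1$. Hence (6.4) applies to $\mathfrak m_v$, uniformly in $v$. This has two consequences.

First, integration over $v$ shows that $[\Phi^-,d^*]$ is the sum of a function bounded by $C$ and a function of $L^2$ norm at most $C|Q_p|^{1/2}$.

Second, $\Psi_j$ and $\Phi^+$ vanish on $h\mathbb Z^N$, so the case $v=0$ gives $\|s^*(h\,\cdot)-d\|_2\le CS$. Since $s_p-s^*\in V(Y_p)$, estimates (2.2) and (3.2) yield
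$$\|s_p-s^*\|_{L^2(\Omega)}+h^\tau\|s_p-s^*\|_{\mathcal H}\le C|Q_p|^{1/2}.$$

Next, (6.2) and Plancherel's theorem give $\|[\Psi_j,d^*-d]\|_{L^2}\le Ch^{N/2}\|d^*-d\|_2\le C|Q_p|^{1/2}$.

Finally, let $A$ be the Fourier multiplier on $\mathbb R^N$ with symbol $\widehat{\Phi^+}/\widehat\Phi$. This symbol is bounded by $1$ and vanishes for $|\xi|<K^2/(2h)$. Hence
$$\|Aw\|_{L^2}\le CK^{-2\tau}h^\tau\|w\|_{\mathcal H}\qquad(w\in\mathcal H). \tag{6.5}$$
Since $As^*=[\Phi^+,d^*]$, we have
$$s_p-As_p-[\Psi_j,d]=(s_p-s^*)-A(s_p-s^*)+[\Phi^-,d^*]+[\Psi_j,d^*-d].$$
The preceding bounds and the Cauchy–Schwarz inequality now give
$$\int_{Q_p}\big|s_p-As_p-[\Psi_j,d]\big|\le C|Q_p|. \tag{6.6}$$

**Step 3: The main term.** Let $hu\in Q_p$, and write $u_1=m_1\ell+y$ with $p\le y<p+1$. For odd $\nu_1$,
$$\sin\frac{\pi\nu_1}2\,\sin\big(\pi(u_1-\nu_1)\big)\cos\frac{\pi(u_1-\nu_1)}2=-\sin(\pi u_1)\sin\frac{\pi u_1}2.$$
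For each $i\ge2$, the sum of $\eta(u_i-\nu_i)$ over $m_i\ell<\nu_i<(m_i+1)\ell$ is at least $1/2$. Inserting the definition of $W$, we obtain
$$\big|[\Psi_j,d](hu)\big|\ge c\,\Big|\sin(\pi u_1)\sin\frac{\pi u_1}2\Big|\;\Big|\sum_{b\in\mathbb Z}\Gamma_b\sum_{1\le n\le p,\ n\text{ odd}}H(y-n+b\ell)\Big|,$$
where $\Gamma_b=\sum_{a=0}^{\ell-1}\sigma_{m_1-a}\sigma_{m_1-a-b}$. Note that $\Gamma_0=1$ and $|\Gamma_b|\le1$.

For $b\ne0$ we have $|y-n+b\ell|\ge|b|\ell/4$, so the inner sum is $O(b^{-2})$ by (6.1). For $b=0$, (6.1) shows that it equals $\frac12\log\ell+O(1)$. The absolute value of the trigonometric factor has the same positive mean on every interval between consecutive integers. Together with (6.6), this gives
$$\int_{Q_p}|s_p-As_p|\ge(c\log\ell-C)\,|Q_p|. \tag{6.7}$$

**Step 4: Summation over $p$.** The sequence $0,s_{\ell/4},\dots,s_{3\ell/4-1}$ has pairwise orthogonal increments. By (2.2) and (6.3), its last term has $\mathcal H$-norm at most $Ch^{-\tau}|Q|^{1/2}$. Lemma 2.2 and (6.5) give
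$$\int_Q\max_p|As_p|\le CK^{-2\tau}|Q|\log\ell.$$
The strips $Q_p$ are disjoint and fill half of $Q$. Summing (6.7), we find
$$\int_Q\max_p|s_p|\ge\big(c\log\ell-C-CK^{-2\tau}\log\ell\big)|Q|.$$
Now fix $K$ so large that $CK^{-2\tau}\le c/2$, and take $j$ large. $\square$

**Theorem 6.2.** *Let $N\ge1$, $\tau>N/2$ and $\Omega=(0,1)^N$. There are a Sobolev kernel of order $\tau$ and a nested quasi-uniform sequence, growing by one point at a time, with the following property for every modulus $\omega$. The interpolants of every $f\in C^\omega(\overline\Omega)$ converge to $f$ almost everywhere if and only if (1.1) holds. If (1.1) fails, some $f\in C^\omega(\overline\Omega)$ satisfies $\sup_n|\Pi^nf|=\infty$ almost everywhere.*

*Proof.* Take the kernel and nodes constructed above. Sufficiency is Theorem 3.2(a).

Since $\log\ell=j\log K$, conditions (F1), (F2) and (F3) hold with $\gamma=1$, by (3.2), (6.3) and Lemma 6.1 respectively. As $\delta_j=K^{-2j}/2$, the failure of (1.1) is equivalent to $\sum_jj^2\omega(\delta_j)^2=\infty$. Theorem 4.4 then provides $f$. $\square$

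## 7 Conclusion and outlook

For continuous targets, the $L^2$ convergence of Sobolev kernel interpolation does not carry over to almost everywhere convergence, but a logarithmic modulus of continuity restores it. Suppose that $\omega(t)=\log^{-a}(1/t)$ near $0$. Almost everywhere convergence holds on $C^\omega$ for all Sobolev kernels and all nested quasi-uniform sequences in the cube exactly when $a>3/2$. In the Wendland setting of Theorem 5.4, with the fill distance halved at each step, it holds exactly when $a>1/2$.

Two questions remain open. First, the kernel in Theorem 6.2 was built for the purpose, and we do not know whether some ordering of the nodes makes the full factor $\log^2$ in (1.1) necessary for a Wendland kernel. Second, Section 5 does not cover even dimensions. There the left-hand side of (5.1) equals $N/2$, so the singularity on the unit sphere is half an order weaker. Wendland interpolation in even dimensions may therefore converge almost everywhere for every continuous function.
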